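# An approximation scheme for basis segmentation with a small basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basis segmentation problem asks for a partition of a sequence of $n$ points in $\mathbb R^d$ into $k$ segments whose representatives lie in a common $m$-dimensional subspace. Bingham et al. gave a 5-approximation algorithm and left the complexity of the problem open. We give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{O(m/\varepsilon^2)}\mathrm{poly}(n,d)$, for all $k$. For fixed $\varepsilon$ this is polynomial whenever $m=O(\log n)$. The algorithm builds a list of subspaces that contains a nearly optimal subspace for every segmentation, and we show that the exponent $m/\varepsilon^2$ is optimal for such lists when $m\ge\varepsilon^{-2}$ and $\varepsilon\le 1/12$. For unrestricted $m$, we show that the three algorithms of Bingham et al. have worst-case ratio exactly 2. Finally, we prove that the problem is NP-hard already for $m=1$, and that it has no polynomial-time approximation scheme for unrestricted $m$ unless P = NP.

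**Keywords:** segmentation, PCA, approximation schemes, Haar wavelets

## 1 Introduction

A long multidimensional sequence can be summarized along either of its axes. Segmentation replaces runs of consecutive points by their means, and Principal Component Analysis (PCA) replaces the coordinates by a few directions. Each task can be solved optimally in polynomial time. The *basis segmentation problem* of Bingham, Gionis, Haiminen, Hiisilä, Mannila and Terzi [6] asks for both summaries at once, and then the two choices interact.

**Example.** Suppose that we want three segments and one basis vector for the sequence
$$(2.9,\,0),\quad (1.1,\,0),\quad (-2,\,1),\quad (-2,\,-1).$$
The best segmentation merges the first two points, with squared error 1.62. PCA then discards the second coordinate, and the error grows to 3.62. Merging the last two points gives a worse segmentation, with error 2. However, it loses only information that PCA would discard anyway, so the final error is also 2. □

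The main theorem of [6] states that segmenting first and applying PCA afterwards loses at most a factor of 5. In this paper we replace 5 by $1+\varepsilon$, with a running time of $2^{O(m/\varepsilon^2)}\mathrm{poly}(n,d)$ for a basis of size $m$ (Theorem 4.2). The number of segments and the dimension are unrestricted. This covers the intended use of the model, where the basis is small; the experiments in [6] have $m\le5$.

Once the subspace is known, dynamic programming finds the best segmentation, so the task is to guess the subspace. A subspace has $m(d-m)$ parameters, and a grid search takes time exponential in $m^2$ even when $d=2m$. We show that $O(m/\varepsilon^2)$ bits of information about the unknown segmentation are enough. The algorithm samples Haar wavelets and guesses, at low resolution, how the segment boundaries fall around each of them.

Three further results complete the picture.

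- For every $m$, the algorithms of [6] are 2-approximations, and none of them has a smaller worst-case ratio (Theorem 4.1).
- Our list of candidate subspaces serves all segmentations simultaneously. For $m\ge\varepsilon^{-2}$ and $\varepsilon\le1/12$, lists with this property need size $2^{\Omega(m/\varepsilon^2)}$ in the worst case (Theorem 5.1).
- The problem is NP-hard, which answers the question of [6]. Unless P = NP, the running time of an approximation scheme can be polynomial neither in $1/\varepsilon$ nor in $m$ (Theorem 5.2).

Section 2 reviews earlier work, and Section 3 fixes the notation. The algorithms are analyzed in Section 4 and the lower bounds are proved in Section 5. Section 6 concludes.

## 2 Related work

Optimal segmentation by dynamic programming is due to Bellman [3]. To our knowledge, the factor 5 of [6] is the best published guarantee for basis segmentation. Our proof of the factor 2 adapts a standard argument, known from SVD-based clustering [12] and from the truncated higher-order SVD [10, 19]. Fahrbach and Ghadiri [14] showed that the corresponding tensor bounds are tight.

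Applied to the transposed data matrix, basis segmentation is a constrained low-rank approximation problem in the sense of Cohen et al. [8]. The closest general result is the framework of Bhaskara et al. [4]. For rank $m$, it enumerates $(1/\delta)^{O(m^2/\varepsilon)}$ coefficient matrices and achieves a factor $1+\varepsilon$ plus an additive error of order $\delta\|X\|_F^2$. Our guarantee has no additive term and our exponent is linear in $m$, although it is quadratic in $1/\varepsilon$. Lists of candidates that serve every partition have been studied for constrained $k$-means by Ding and Xu [11] and by Bhattacharya et al. [5], who also prove lower bounds on list size.

We use several known tools: sampling of matrix products [13], ridge leverage scores [1, 9], multilevel Monte Carlo estimation [16], and pairwise independent sampling [7]. Haar wavelets are a familiar tool for piecewise constant approximation [15]. The new ingredient is Lemma 4.1, which gives short descriptions of the Haar coefficients of the residual of an arbitrary segmentation.

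For $m=1$, our hardness proof passes through a form of sparse PCA, which Magdon-Ismail [17] showed to be NP-hard and to have no fully polynomial approximation scheme unless P = NP. Lemma 5.2 is an eigenvalue perturbation bound of the type studied by Mathias [18].

## 3 Problem definition

The input is an $n\times d$ matrix $X$ with rows $x_1,\dots,x_n$, together with integers $k\le n$ and $1\le m<d$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm.

A segmentation is a partition of $\{1,\dots,n\}$ into intervals. We identify it with the $n\times n$ orthogonal projection $P$ that replaces each row by the mean of its segment. We identify an $m$-dimensional subspace of $\mathbb R^d$ with its orthogonal projection $Q$. Given $P$ and $Q$, the best representatives are the rows of $PXQ$. By Pythagoras' theorem, their error is

$$
\begin{aligned}
E(P,Q)&=\|X-PXQ\|^2=\|X\|^2-\|PXQ\|^2 &&(3.1)\\
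&=\|(I-P)X\|^2+\|PX(I-Q)\|^2 &&(3.2)\\
&=\|X(I-Q)\|^2+\|(I-P)XQ\|^2. &&(3.3)
\end{aligned}
$$

**Problem 1** ([6]). *Find a segmentation $P$ with $k$ segments and an $m$-dimensional subspace $Q$ that minimize $E(P,Q)$.*

We write $E^*$ for the optimal error. We also write
$$E_P=\min_Q E(P,Q),\qquad \tau=\min_Q\|X(I-Q)\|^2 .$$
For every segmentation $P$, Equations (3.2) and (3.3) give

$$\|(I-P)X\|^2\le E_P\qquad\text{and}\qquad \tau\le E_P. \tag{3.4}$$

A list of $m$-dimensional subspaces is *$\varepsilon$-universal* for $X$ if for every segmentation $P$, with any number of segments, some $Q$ in the list satisfies $E(P,Q)\le(1+\varepsilon)E_P$.

As in [6], we count arithmetic operations and treat the eigendecomposition of a symmetric $d\times d$ matrix as an $O(d^3)$-time primitive. The instances in our NP-hardness proofs have integer entries.

## 4 The algorithms

**4.1 Building blocks.** For fixed $P$, Equation (3.2) shows that the best subspace is obtained by PCA of $PX$. For fixed $Q$, Equation (3.3) shows that the best segmentation is obtained by running Bellman's algorithm on $XQ$, in $O(n^2(k+d))$ time.

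We also need the Haar basis. Let $N$ be the smallest power of two with $N\ge n$. We extend $X$ by zero rows to all integer positions, and regard each added position as a segment of its own. For a dyadic interval $J\subseteq\{1,\dots,N\}$ with $|J|\ge2$, the wavelet $\psi_J$ equals $|J|^{-1/2}$ on the left half of $J$, equals $-|J|^{-1/2}$ on the right half, and vanishes elsewhere. Together with the normalized constant vector, these $N-1$ vectors form an orthonormal basis of $\mathbb R^N$. The letter $J$ always denotes such an interval.

**4.2 Overview of the algorithms.** The first three algorithms below are from [6], and the fourth is new.

- Seg-PCA computes an optimal $k$-segmentation of $X$, and then the best subspace for it.
- Seg-PCA-DP continues from Seg-PCA by optimizing the segmentation for that subspace. The two steps may be iterated.
- PCA-Seg computes the PCA subspace of $X$, and then the best $k$-segmentation for it.
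- List-Seg builds an $\varepsilon$-universal list, computes the best $k$-segmentation for each subspace in it, and returns the best pair.

**4.3 Algorithms 1–3: the exact ratio.** We first settle what the existing algorithms achieve.

**Theorem 4.1.** *Seg-PCA, Seg-PCA-DP and PCA-Seg all return solutions of error at most $2E^*$. For none of them can 2 be replaced by a smaller constant, even when $d=3$ and $m=2$.*

*Proof.* Let $P_0$ be an optimal $k$-segmentation of $X$ and let $Q_0$ be the PCA subspace of $X$. By (3.2) and (3.4),
$$E(P_0,Q_0)\le\|(I-P_0)X\|^2+\|X(I-Q_0)\|^2\le 2E^*.$$
Seg-PCA keeps $P_0$ and optimizes the subspace, while PCA-Seg keeps $Q_0$ and optimizes the segmentation. Further optimization steps cannot increase the error. This proves the upper bound.

For the lower bound, fix $0<a<1$ and an integer $t\ge2$. The sequence consists of $2t+1$ consecutive pairs, and the $j$th pair is $10(-1)^je_1+v_j,\ 10(-1)^je_1-v_j$. The pairs have three types:

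- $t$ pairs of type 1, with $v_j=ae_1/\sqrt t$;
- $t$ pairs of type 2, with $v_j=e_2/\sqrt t$;
- one pair of type 3, with $v_j=ae_3$.

Let $k=n-t$. A segment that meets two pairs has error at least $18^2/2$ in the first coordinate alone. Hence the optimal segmentations considered below merge exactly $t$ pairs and leave all other points as singletons.

Merging the pairs of type 2 and using $\mathrm{span}(e_1,e_3)$ shows that $E^*\le2$. The segmentation $P_0$ instead merges the pairs of type 1. Both $X^TX$ and $X^TP_0X$ are diagonal, with a first entry larger than 2 followed by the entries $2$ and $2a^2$. So all three algorithms choose $\mathrm{span}(e_1,e_2)$.

A best segmentation for this subspace merges the pair of type 3 and $t-1$ pairs of type 1. Its error is $2a^2+2a^2(t-1)/t$, and another PCA step returns the same subspace. The ratio is therefore at least $a^2(2-1/t)$, which tends to 2 as $a\to1$ and $t\to\infty$. □

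**4.4 Algorithm 4: List-Seg.** Fix $0<\varepsilon\le1$. If $\tau=0$, a subspace containing all rows of $X$ is optimal for every segmentation, and we use it as the whole list. Assume from now on that $\tau>0$, and put
$$C=X^TX,\qquad K=C+(\tau/m)I .$$

For a segmentation $P$, let $Z=(I-P)X$ be its residual and let $R=Z^TZ=X^TZ$. Equation (3.3) becomes

$$E(P,Q)=\operatorname{tr}C-\operatorname{tr}\big(Q(C-R)\big). \tag{4.5}$$

The rows of $Z$ sum to zero, so expanding in the Haar basis gives

$$R=\sum_J (X^T\psi_J)(Z^T\psi_J)^T. \tag{4.6}$$

The algorithm estimates this sum by sampling. The factor $X^T\psi_J$ is known. The factor $Z^T\psi_J$ depends on the unknown segmentation and has to be guessed.

*The guesses.* Fix $J$ and a level $h\ge1$, and put $\rho=2^h$. The *window* of $J$ consists of $J$ and the $\rho|J|$ positions on each side of it. We cut the window into consecutive *cells* of length $\max\{1,|J|/\rho\}$. There are at most $3\rho^2$ cells, the interval $J$ is a union of cells, and $\psi_J$ is constant on each cell.

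A *block* is a union of consecutive cells. For a block $T$, let $\psi_J^T$ be the vector that vanishes outside $T$ and, on $T$, equals $\psi_J$ minus the average of $\psi_J$ over $T$. Let $\mathcal L_J^h$ be the set of sums of at most three such vectors, and let $\mathcal L_J^0=\{0\}$. Then
$$|\mathcal L_J^h|\le(1+9\rho^4)^3=2^{O(h)},$$
independently of $n$.

*The samples.* Give $J$ the weight $w_J=\|K^{-1/2}X^T\psi_J\|^2$. If $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $C$, then $\tau=\sum_{i>m}\lambda_i$, and
$$\sum_J w_J\le\operatorname{tr}(K^{-1}C)=\sum_i\frac{\lambda_i}{\lambda_i+\tau/m}\le 2m .$$

With $c=3024$, define
$$H=\lceil\log_2(50c/\varepsilon^2)\rceil,\qquad t_h=\big\lceil 3000\,c\,m\,\varepsilon^{-2}2^{-h/2}\big\rceil,\qquad t=\sum_{h=1}^H t_h .$$

Choose a prime $p$ between $\max\{2N,t\}$ and twice this number. Build a table indexed by $\mathbb Z_p$ in which each $J$ appears at least $\lfloor pw_J/(4m)\rfloor+1$ times. This is possible because these counts sum to at most $p/2+N\le p$. The fraction $\pi_J$ of entries equal to $J$ is positive and satisfies $\pi_J\ge w_J/(4m)$.

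A *seed* is a pair $(\alpha,\beta)\in\mathbb Z_p^2$. It defines samples $J_1,\dots,J_t$, where $J_s$ is the table entry at position $\alpha+\beta s$. For a uniformly random seed, the samples are pairwise independent with distribution $\pi$. We assign the levels $h(s)$ in advance, so that $t_h$ samples have level $h$.

*The list.* For every seed, and for every choice of vectors $\varphi_s\in\mathcal L_{J_s}^{h(s)}$ and $\varphi'_s\in\mathcal L_{J_s}^{h(s)-1}$ for $s=1,\dots,t$, form

$$\widetilde R=\sum_{s=1}^t\frac{(X^T\psi_{J_s})\,\big(X^T(\varphi_s-\varphi_s')\big)^T}{t_{h(s)}\,\pi_{J_s}}. \tag{4.7}$$

Add to the list the span of $m$ leading eigenvectors of $C-(\widetilde R+\widetilde R^T)/2$.

**Theorem 4.2.** *Let $0<\varepsilon\le1$. From $X$, $m$ and $\varepsilon$ alone, List-Seg deterministically constructs an $\varepsilon$-universal list of at most $2^{O(m/\varepsilon^2)}n^2$ subspaces. For every $k$, it returns a solution of error at most $(1+\varepsilon)E^*$ in time $2^{O(m/\varepsilon^2)}\mathrm{poly}(n,d)$.*

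*Proof.* There are $p^2=O(n^2+t^2)$ seeds. For each seed, the logarithm of the number of choices is
$$\sum_{h=1}^H t_h\cdot O(h)=O\Big(\frac m{\varepsilon^2}\sum_{h\ge1}h\,2^{-h/2}+H^2\Big)=O(m/\varepsilon^2).$$
This gives the size of the list. The running time is computed in Section 4.5.

Now fix a segmentation $P$, with $Z$ and $R$ as above. By Lemma 4.1 below, there are vectors $\varphi_J^h\in\mathcal L_J^h$ such that

$$\sum_J\|Z^T\psi_J-X^T\varphi_J^h\|^2\le c\,2^{-h}\|Z\|^2 . \tag{4.8}$$

For $h=0$ the same inequality holds with $\varphi_J^0=0$, by Parseval's identity. Combining two consecutive levels gives

$$\sum_J\|X^T(\varphi_J^h-\varphi_J^{h-1})\|^2\le 6c\,2^{-h}\|Z\|^2. \tag{4.9}$$

Take a uniformly random seed, and consider the choice $\varphi_s=\varphi_{J_s}^{h(s)}$ and $\varphi_s'=\varphi_{J_s}^{h(s)-1}$ in (4.7). The levels telescope, so
$$\mathbb E\widetilde R=\sum_J(X^T\psi_J)(X^T\varphi_J^H)^T.$$

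We first bound the bias. The matrix with columns $K^{-1/2}X^T\psi_J$ has spectral norm at most 1, because $\sum_J X^T\psi_J\psi_J^TX\preceq C\preceq K$. Hence (4.6) and (4.8) give
$$\|K^{-1/2}(R-\mathbb E\widetilde R)\|^2\le c\,2^{-H}\|Z\|^2\le\frac{\varepsilon^2}{50}\|Z\|^2 .$$

Next we bound the variance. By pairwise independence, the variances of the terms of (4.7) add up. Bounding each by its second moment, and using $w_J/\pi_J\le4m$ and (4.9), we get
$$
\begin{aligned}
\mathbb E\,\|K^{-1/2}(\widetilde R-\mathbb E\widetilde R)\|^2
&\le\sum_{h=1}^H\frac1{t_h}\sum_J\frac{w_J}{\pi_J}\,\|X^T(\varphi_J^h-\varphi_J^{h-1})\|^2\\
&\le\sum_{h=1}^H\frac{24\,c\,m\,2^{-h}}{t_h}\,\|Z\|^2\\
&\le\frac{\varepsilon^2}{125}\sum_{h\ge1}2^{-h/2}\,\|Z\|^2\ \le\ \frac{\varepsilon^2}{50}\|Z\|^2 .
\end{aligned}
$$

Adding the two bounds and using (3.4), we obtain

$$\mathbb E\,\|K^{-1/2}(R-\widetilde R)\|^2\le\frac{\varepsilon^2}{25}E_P . \tag{4.10}$$

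So one of the matrices examined by the algorithm satisfies $\|K^{-1/2}(R-\widetilde R)\|\le(\varepsilon/5)\sqrt{E_P}$. Let $Q$ be the subspace that it contributes to the list, and let $Q^*$ be an optimal subspace for $P$.

The projection $Q$ maximizes $\operatorname{tr}(Q(C-\widetilde R))$ among projections of rank $m$. By (4.5) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
E(P,Q)-E_P&\le\operatorname{tr}\big((Q-Q^*)(R-\widetilde R)\big)\\
&\le\|K^{1/2}(Q-Q^*)\|\cdot\|K^{-1/2}(R-\widetilde R)\| .
\end{aligned}
$$

To bound the first factor, write $X(Q-Q^*)=X(I-Q^*)-X(I-Q)$ and note that $\|Q-Q^*\|^2\le2m$. Then (3.3) and (3.4) give
$$
\begin{aligned}
\|K^{1/2}(Q-Q^*)\|^2&=\|X(Q-Q^*)\|^2+\frac\tau m\|Q-Q^*\|^2\\
&\le 2E_P+2E(P,Q)+2\tau\ \le\ 6E(P,Q).
\end{aligned}
$$

It follows that
$$E(P,Q)-E_P\le\frac{\sqrt6\,\varepsilon}5E(P,Q)\le\frac\varepsilon2E(P,Q),$$
and so $E(P,Q)\le(1+\varepsilon)E_P$. Thus the list is $\varepsilon$-universal.

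Finally, take $P$ to be the segmentation of an optimal solution. The $k$-segmentation that List-Seg computes for the corresponding $Q$ is at least as good as $P$ for this subspace. Its error is therefore at most $(1+\varepsilon)E^*$. □

**Lemma 4.1.** *Let $P$ be any segmentation, let $Z=(I-P)X$, and let $h\ge1$. There are vectors $\varphi_J\in\mathcal L_J^h$ such that*
$$\sum_J\|Z^T\psi_J-X^T\varphi_J\|^2\le 3024\cdot2^{-h}\|Z\|^2 .$$

*Proof.* Put $\rho=2^h$ and denote the rows of $Z$ by $z_i$. They sum to zero on each segment.

For an interval $J$ and a segment $S$, let $S_J$ be the union of those cells of the window of $J$ that are contained in $S$. This set is a block or is empty. Define
$$\varphi_J=\sum_S\psi_J^{S_J},$$
where an empty set contributes zero. The wavelet $\psi_J$ changes value at three places, so it is nonconstant on at most three segments. Only these segments contribute, and hence $\varphi_J\in\mathcal L_J^h$.

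The vector $\varphi_J$ sums to zero on each segment, so $X^T\varphi_J=Z^T\varphi_J$. Therefore
$$Z^T\psi_J-X^T\varphi_J=\sum_S D_{J,S},\qquad D_{J,S}=\sum_{i\in S}\big(\psi_J(i)-\varphi_J(i)\big)z_i .$$

If $\psi_J$ is constant on $S$, then $\varphi_J$ vanishes on $S$ and $D_{J,S}=0$. If $J\subseteq S$, then $\varphi_J=\psi_J$ on $S$, and again $D_{J,S}=0$. Call all remaining pairs $(J,S)$ *crossing*. Each $J$ is in at most three crossing pairs. In a crossing pair, $J$ meets $S$ without being contained in it, so $J$ contains an endpoint of $S$. Hence each $S$ is crossed by at most two intervals $J$ of each length.

Fix a crossing pair. Let $a$ be the average of $\psi_J$ over $S_J$, with $a=0$ if $S_J$ is empty. The difference $\psi_J-\varphi_J$ equals $a$ on $S_J$ and equals $\psi_J$ on the rest of $S$. Since $\sum_{i\in S}z_i=0$,
$$D_{J,S}=\sum_{i\in S\setminus S_J}(\psi_J(i)-a)\,z_i .$$

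Let $M_S(x)$ be the largest norm of a sum of the $z_i$ over a prefix or suffix of $S$ of length at most $x$, the empty one included. The set $S\setminus S_J$ has two kinds of parts.

1. *At most two cells meet $S$ without being contained in it.* Each meets $S$ in a prefix or suffix of length at most $|J|/\rho$. On such a piece, $\psi_J-a$ is a constant of absolute value at most $2|J|^{-1/2}$. Together these pieces contribute a vector of norm at most $4|J|^{-1/2}M_S(|J|/\rho)$.

2. *The segment $S$ may extend beyond the window.* In that case it contains all $\rho|J|$ window positions on one side of $J$, and none on the other side. Thus $|S_J|\ge\rho|J|$, which gives $|a|\le\rho^{-1}|J|^{-1/2}$. Outside the window $\psi_J$ vanishes, so this part contributes $a$ times the sum of the $z_i$ over the part of $S$ inside the window. The latter is a prefix or suffix of length at most $2\rho|J|$. The contribution has norm at most $\rho^{-1}|J|^{-1/2}M_S(2\rho|J|)$.

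With $W_S(x)=M_S(x)^2/x$, these two estimates yield

$$\|D_{J,S}\|^2\le\frac{32}\rho\,W_S(|J|/\rho)+\frac4\rho\,W_S(2\rho|J|). \tag{4.11}$$

It remains to sum over all lengths of $J$. We use the following form of Hardy's inequality:

$$\sum_{q\in\mathbb Z}W_S(2^q)\le14\sum_{i\in S}\|z_i\|^2. \tag{4.12}$$

To prove it, number the positions of $S$ from 1. By the Cauchy–Schwarz inequality, a prefix sum of length at most $x$ has squared norm at most
$$\Big(\sum_{i\le x}i^{-1/2}\Big)\Big(\sum_{i\in S,\ i\le x}i^{1/2}\|z_i\|^2\Big)\le2\sqrt x\sum_{i\in S,\ i\le x}i^{1/2}\|z_i\|^2 .$$
Divide by $x$ and sum over $x=2^q$. The total coefficient of $\|z_i\|^2$ is
$$2\sqrt i\sum_{2^q\ge i}2^{-q/2}\le\frac2{1-2^{-1/2}}<7 .$$
Suffixes are treated in the same way, and (4.12) follows.

Both $|J|/\rho$ and $2\rho|J|$ are powers of two. The counts of crossing pairs, together with (4.11) and (4.12), now give
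$$\sum_J\Big\|\sum_SD_{J,S}\Big\|^2\le3\sum_S\sum_J\|D_{J,S}\|^2\le3\cdot2\cdot\frac{36}\rho\cdot14\,\|Z\|^2=\frac{3024}\rho\|Z\|^2 .\qquad\square$$

**4.5 Complexity of the algorithms.** The matrix $C$, the weights $w_J$ and the prefix sums of $X$ can be computed in $O(nd^2+d^3)$ time. Every vector $\psi_J$ or $\varphi\in\mathcal L_J^h$ is piecewise constant with $O(1)$ pieces, so its product with $X^T$ then takes $O(d)$ time. Each candidate needs one sum (4.7), one eigendecomposition and one run of dynamic programming. The total time of List-Seg is
$$2^{O(m/\varepsilon^2)}\,n^2\,\big(n^2(k+d)+nd^2+d^3\big).$$

Randomization removes the leading factor $n^2$. Run the algorithm with $\varepsilon/2$ in place of $\varepsilon$, on a single random seed. By (4.10) and Markov's inequality, the bound needed in the proof holds for the optimal segmentation with probability at least $3/4$. The number of candidates is then $2^{O(m/\varepsilon^2)}$, independently of $n$, $d$ and $k$.

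Since the list does not depend on $k$, it can be reused for all values of $k$. It also handles side constraints that dynamic programming can enforce, such as a minimum segment length.

## 5 Lower bounds

**5.1 The size of the list.** We first show that the exponent in Theorem 4.2 is the right one for universal lists. This statement needs no complexity assumption.

**Theorem 5.1.** *Let $m\ge1$, $0<\varepsilon\le1/12$, and $b=\min\{m,\lfloor(12\varepsilon)^{-2}\rfloor\}$. There is a sequence of $4mb$ points in $\mathbb R^{2m}$ for which every $\varepsilon$-universal list has at least $\frac12e^{mb/32}$ members. For $m\ge\varepsilon^{-2}$, the exponent is $\Omega(m/\varepsilon^2)$.*

*Proof.* Take a simple $b$-regular bipartite graph with $m$ vertices on each side. Let $e_1,\dots,e_m,f_1,\dots,f_m$ be the standard basis of $\mathbb R^{2m}$. For each edge $(i,j)$, append to the sequence the four points
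$$e_i+f_j,\quad -(e_i+f_j),\quad e_i-f_j,\quad -(e_i-f_j).$$

Let $B$ be an $m\times m$ matrix with independent uniform signs on the edges and zeros elsewhere. The segmentation $P_B$ keeps the points $\pm(e_i+B_{ij}f_j)$ as singletons, and merges the other two points of each edge. Then
$$\|X\|^2=8mb,\qquad X^TP_BX=2\begin{pmatrix}bI&B\\B^T&bI\end{pmatrix}.$$
Writing $Q$ in $m\times m$ blocks, we obtain from (3.1) that
$$E(P_B,Q)=6mb-4\langle Q_{12},B\rangle .$$

Let $B=U\Sigma V^T$ be a singular value decomposition, with singular values $\sigma_i$. There is a projection of rank $m$ with $Q_{11}=Q_{22}=I/2$ and $Q_{12}=UV^T/2$. Hence $E_{P_B}\le6mb-2\sum_i\sigma_i$.

We have $\sum_i\sigma_i^2=mb$ and
$$\mathbb E\sum_i\sigma_i^4=\mathbb E\|BB^T\|^2=mb^2+mb(b-1)\le2mb^2.$$
With probability at least $1/2$, therefore, $\sum_i\sigma_i^4\le4mb^2$. For such $B$, Hölder's inequality gives
$$\sum_i\sigma_i\ge\frac{(\sum_i\sigma_i^2)^{3/2}}{(\sum_i\sigma_i^4)^{1/2}}\ge\frac{m\sqrt b}2 .$$
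A subspace with $E(P_B,Q)\le(1+\varepsilon)E_{P_B}$ must then satisfy
$$4\langle Q_{12},B\rangle\ge m\sqrt b-6\varepsilon mb\ge\frac{m\sqrt b}2 .$$

For a fixed projection $Q$, we have $\|Q_{12}\|^2=\operatorname{tr}(Q_{11}-Q_{11}^2)\le m/4$. By Hoeffding's inequality, this $Q$ meets the requirement with probability at most $e^{-mb/32}$. A union bound over the list completes the proof. □

**5.2 Computational hardness.** Theorem 5.1 concerns lists only. The next result applies to all algorithms.

**Theorem 5.2.**

*(a) Basis segmentation is NP-hard for $m=1$. In this case it has no fully polynomial-time approximation scheme unless P = NP.*

*(b) There is a constant $\varepsilon_0>0$ such that, when $m$ is part of the input, approximating basis segmentation within a factor $1+\varepsilon_0$ is NP-hard.*

*Proof.* We use the hardness of Max-Cut on cubic graphs [2], in the following form. There is a constant $\gamma>0$ such that, given a simple 3-regular graph on $\nu$ vertices and a number $\mu_0$, it is NP-hard to distinguish whether its maximum cut $\mu$ satisfies $\mu\ge\mu_0$ or $\mu\le\mu_0-\gamma\nu$. (A graph of maximum degree three can be made regular by attaching, through bridges, copies of $K_4$ with one subdivided edge. This changes $\mu$ by a known amount.)

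Let $\Lambda_m(M)$ denote the sum of the $m$ largest eigenvalues of $M$. Given vectors $y_1,y_2,\dots$ and an integer $s$, define

$$M_T=\sum_{j\in T}y_jy_j^T,\qquad F=\sum_j\|y_j\|^2-\max_{|T|=s}\Lambda_m(M_T). \tag{5.13}$$

For any positive integer $L$, Lemma 5.1 below provides a basis segmentation instance whose optimum is within $(2/L)\sum_j\|y_j\|^2$ of $F$. It therefore suffices to encode $\mu$ in $F$.

Orient the edges arbitrarily. Let $g_j$ and $u_j$ in $\mathbb Z^{3\nu/2}$ be the signed and unsigned incidence vectors of vertex $j$. Both $\sum_jg_jg_j^T$ and $\sum_ju_ju_j^T$ have spectral norm at most 6.

*Part (a).* Use the $2\nu$ vectors $(1,\pm g_j)$, with $s=\nu$ and $m=1$. Their squared norms sum to $8\nu$. For a selection $T$, let $\xi_j\in\{-1,0,1\}$ be the sum of the signs selected at vertex $j$. Then
$$M_T=\begin{pmatrix}\nu&B\\B^T&D\end{pmatrix},\qquad B=\sum_j\xi_jg_j^T,\qquad 0\preceq D\preceq12I .$$

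The function $\|B\|^2$ is convex in $\xi$, so its maximum over $[-1,1]^\nu$ is attained at a sign vector. There it equals four times the size of the corresponding cut. Every sign vector comes from a selection with one vector per vertex, so the maximum over selections is $4\mu\le6\nu$. For $\nu>12$, Lemma 5.2 below gives
$$\frac{4\mu}{\nu+6}\le\max_T\Lambda_1(M_T)-\nu\le\frac{4\mu}{\nu-12}.$$

With $L=\nu^2$, we obtain
$$E^*=7\nu-\frac{4\mu}\nu+O(1/\nu).$$
The two cases differ by at least $4\gamma-O(1/\nu)$, while $E^*\le7\nu$. For large $\nu$, an approximation within $1+\gamma/(2\nu)$ distinguishes them. This proves (a).

*Part (b).* Let $m=3\nu/2$, and let $W$ be a large constant that is a perfect square. In $\mathbb R^{2m}$, use the $2\nu$ *vertex vectors* $(u_j,\pm g_j)$ and the $m$ *anchors* $(\sqrt We_i,0)$. Their squared norms sum to $Wm+12\nu$. Put $s=m+\nu$. The outer products of all the vertex vectors sum to a matrix of spectral norm at most 12.

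We claim that an optimal selection contains every anchor. Suppose that $T$ misses one. Removing a vertex vector from $T$ lowers $\Lambda_m$ by at most 6. The resulting matrix $M'$ involves fewer than $m$ anchors, so its $m$th eigenvalue is at most 12. Add the missing anchor, and consider an $m$-dimensional subspace that contains it and $m-1$ leading eigenvectors of $M'$. This shows that the new value is at least
$$\Lambda_{m-1}(M')+W\ge\Lambda_m(M_T)-18+W.$$
For $W>18$ this is an improvement, which proves the claim.

For a selection that contains every anchor, define $\xi$ as before. Then
$$M_T=\begin{pmatrix}A&B\\B^T&D\end{pmatrix},\qquad B=\sum_j\xi_ju_jg_j^T,$$
where
$$\operatorname{tr}A=Wm+3\nu,\qquad WI\preceq A\preceq(W+12)I,\qquad 0\preceq D\preceq12I,\qquad \|B\|_2\le6 .$$

The product $\langle u_i,u_j\rangle\langle g_i,g_j\rangle$ equals 9 if $i=j$, equals $-1$ if $i$ and $j$ are adjacent, and vanishes otherwise. Therefore
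$$\|B\|^2=9\sum_j\xi_j^2-2\sum_{\{i,j\}\text{ an edge}}\xi_i\xi_j .$$
By convexity, its maximum is again attained at a sign vector, and it equals $6\nu+4\mu\le12\nu$.

Lemma 5.2, together with Lemma 5.1 for $L=W^3$, now gives
$$E^*=9\nu-\frac{6\nu+4\mu}W+O(\nu/W^2),$$
where the implied constant is absolute. For a sufficiently large constant $W$, the two cases differ by at least $3\gamma\nu/W$. Since $E^*\le9\nu$, we may take $\varepsilon_0=\gamma/(4W)$. □

**Lemma 5.1.** *Given $y_1,\dots,y_r$ and $1\le s\le r$, form a sequence by listing these vectors with $L$ zero vectors between neighbors and at both ends. For $k=2s+1$, and with $F$ as in (5.13),*
$$F-\frac2L\sum_j\|y_j\|^2\le E^*\le F .$$

*Proof.* For the upper bound, make the $s$ vectors of an optimal selection singletons. This creates $2s+1$ segments. Represent the singletons by their projections on the leading $m$-dimensional eigenspace of $M_T$, and represent all other segments by zero. The error is $F$.

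For the lower bound, fix $P$ and $Q$. A segment $S$ contributes $\|Q\sum_{y_j\in S}y_j\|^2/|S|$ to $\|PXQ\|^2$.

Call $S$ *short* if it contains some $y_j$ and has at most $L/2$ points. A short segment contains exactly one $y_j$. It is neither the first nor the last segment, and it is not adjacent to another short segment. So there are at most $s$ short segments, and together they contribute at most $\max_{|T|=s}\Lambda_m(M_T)$.

Any other segment containing $q\ge1$ of the vectors has length at least $qL/2$. By the Cauchy–Schwarz inequality, it contributes at most $(2/L)\sum_{y_j\in S}\|y_j\|^2$. The claim follows from (3.1). □

**Lemma 5.2.** *Let $M=\begin{pmatrix}A&B\\B^T&D\end{pmatrix}$ be symmetric, with $A$ of size $m\times m$. Suppose that $\alpha I\preceq A\preceq\kappa I$ and $0\preceq D\preceq\delta I$, where $0\le\delta<\alpha$. Then*
$$\frac{\|B\|^2}{\kappa+\|B\|_2^2/\kappa}\le\Lambda_m(M)-\operatorname{tr}A\le\frac{\|B\|^2}{\alpha-\delta}.$$

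*Proof.* Recall that $\Lambda_m(M)$ is the maximum of $\operatorname{tr}(QM)$ over projections $Q$ of rank $m$. For such a projection, put $\theta=\operatorname{tr}(I-Q_{11})=\operatorname{tr}Q_{22}$. Then $\|Q_{12}\|^2=\operatorname{tr}(Q_{11}-Q_{11}^2)\le\theta$, and so
$$\operatorname{tr}(QM)-\operatorname{tr}A\le-(\alpha-\delta)\theta+2\sqrt\theta\,\|B\|\le\frac{\|B\|^2}{\alpha-\delta}.$$

For the lower bound, let $Q$ project onto the column space of $\begin{pmatrix}I\\B^T/\kappa\end{pmatrix}$, and put $G=BB^T/\kappa^2$. Using first $D\succeq0$ and then $A\preceq\kappa I$, we get
$$
\begin{aligned}
\operatorname{tr}(QM)&\ge\operatorname{tr}\big((I+G)^{-1}(A+2\kappa G)\big)\\
&\ge\operatorname{tr}A+\kappa\operatorname{tr}\big(G(I+G)^{-1}\big)\\
&\ge\operatorname{tr}A+\frac{\kappa\operatorname{tr}G}{1+\|G\|_2},
\end{aligned}
$$
which is the stated bound. □

## 6 Conclusions

Basis segmentation can be approximated within $1+\varepsilon$ in time $2^{O(m/\varepsilon^2)}\mathrm{poly}(n,d)$, for any number of segments. The reason is that a short list of subspaces serves all segmentations of a sequence. The exponent in the size of this list is optimal for $m\ge\varepsilon^{-2}$ and $\varepsilon\le1/12$. Unless P = NP, a superpolynomial dependence on each of $m$ and $1/\varepsilon$ is unavoidable.

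The result is theoretical: the constants in List-Seg are large, and we have not tested it on data. For unrestricted $m$, the polynomial-time guarantee proved here is 2, and the hardness threshold proved here is $1+\varepsilon_0$. Two natural next questions are whether the list can be made small enough for practical use, and whether Lemma 4.1 extends to piecewise polynomial models through wavelets with more vanishing moments.
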